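# Dirty Paper Coding under a Peak Constraint: Sum-Rate Optimal for Weakly Coupled Arrays of Any Size, Strictly Suboptimal for a Single Emitter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dirty paper coding (DPC) achieves the capacity region of the power-constrained Gaussian broadcast channel (BC). This paper asks what remains true under the peak constraint of optical wireless links. We first consider $K$ emitters and $K$ receivers with identical direct links, where each link is coupled to at most $\Delta$ others. For every peak amplitude outside a discrete set, we determine the exact sum capacity when the crosstalk gains are below a positive threshold. The threshold, which we do not evaluate, depends on the amplitude and on $\Delta$ but not on $K$. The sum capacity is achieved by successive DPC over discrete states, and each user needs only as many symbols as the optimal single-link input has mass points. We then consider one emitter and two receivers with unequal noise levels. For every peak amplitude, we show that DPC with arbitrary alphabets and time sharing fails to achieve the capacity region.

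## I. Introduction

In an indoor optical wireless downlink, an array of emitters serves many users at once. Because receivers have a limited field of view, each user sees its own emitter and a few neighboring ones. The resulting interuser interference is known to the transmitter, so each link is a channel with state.

Under a power constraint, known interference costs nothing [2]. Dirty paper coding (DPC) then achieves the capacity region of the Gaussian broadcast channel (BC), with a scalar input [3] or a vector input [4]. These results rest on the optimality of Gaussian signals. An optical emitter is instead limited in peak amplitude, and its optimal input is discrete even on a single link [5].

Zhang and Chaaban [1] proposed to broadcast by DPC with discrete states. For a scalar input they obtained an inner bound that is numerically comparable to the best superposition bound of [6], and they named the vector input as the next problem. The scalar capacity region has since been characterized at high signal-to-noise ratio [7]. We know of no published exact sum capacity for peak-constrained arrays with crosstalk. General theory does not supply one: DPC is a special case of Marton's scheme [8], which was recently shown to be suboptimal for some two-receiver channels [9].

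We prove two results on the optimality of DPC.

1. *Arrays (Theorem 1).* Suppose that the direct links are identical, the amplitude lies outside a discrete set, and the crosstalk is weak and of bounded degree. Then discrete-state DPC achieves the sum capacity exactly. The admissible crosstalk does not shrink with the number of users, so the total coupling in the network may be arbitrarily large.
2. *A single emitter (Theorem 2).* For every amplitude and all unequal noise levels, the two-user DPC region is strictly smaller than the capacity region. No choice of alphabets or precoder closes the gap.

The converse for arrays uses an auxiliary receiver, a method due to Gohari and Nair [10] that has recently given capacity results for sums of BCs [11]. Choosing an auxiliary variable to create conditional independence is familiar from source coding [14], and our construction resembles the Edwards–Sokal representation of spin systems [15]. The new step is to localize the auxiliary receiver. The optimal symbols form a Gibbs field, and each of its interactions gets its own observation. Every user is then compared with only the observations that involve it. A concentration inequality for weakly dependent fields [16], [17] combines these comparisons with a constant independent of $K$.

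For the second result, the closest earlier work shows that Marton's scheme without a common layer is suboptimal for a binary degraded BC [12], and that DPC is suboptimal for some fading BCs [13]. Our proof bounds the rate of DPC per unit cost, a quantity studied for Gaussian states in [18].

Sec. II gives the model. Sec. III describes the scheme and states the sum capacity, and Sec. IV proves the converse. Sec. V treats the single emitter, and Sec. VI concludes.

*Notations:* Logarithms are natural. Entropy, mutual information and relative entropy are $\mathsf H$, $\mathsf I$ and $\mathsf D$. The variable $Z$ is standard Gaussian with density $\phi$. We write $[N]=\{1,\dots,N\}$, $u_S=(u_k)_{k\in S}$, and $u_{-k}$ for all coordinates except $k$. The sup norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. The largest change of $F$ when only coordinate $l$ changes is $\operatorname{osc}_lF$. If $\pi$ is an input law and $O$ is a channel output, then $\pi_O$ is the induced law of $O$.

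## II. The Peak-Constrained Broadcast Channel: Motivation and Model

### A. The Emitter Array

An intensity in $[0,\mathsf A]$ observed in noise of variance $\sigma^2$ is equivalent to an input in $[-a,a]$ observed in unit noise, where $a=\mathsf A/(2\sigma)$. We therefore study
$$
Y_k=h_k^{\mathsf T}X+Z_k,\qquad X\in[-a,a]^K,\quad Z_k\sim\mathcal N(0,1),\quad k\in[K],
\tag{1}
$$
where $h_k^{\mathsf T}$ is row $k$ of $H=I+E$. The channel is memoryless, and receiver $k$ wants a private message $M_k$. The messages are independent and uniform.

**Definition 1.** Channel (1) is a *$(\Delta,\varepsilon)$-array* if $E$ has zero diagonal, $|E_{kl}|\le\varepsilon$, and the crosstalk graph has maximum degree at most $\Delta\ge1$. This graph joins $k$ and $l$ when $E_{kl}\neq0$ or $E_{lk}\ne0$.

Let $\mathcal S$ be the collection of connected vertex sets with at least two elements, and let $\mathcal S_k$ consist of those that contain $k$. A walk around a spanning tree shows that at most $\Delta^{2(m-1)}$ sets in $\mathcal S_k$ have size $m$. With $\lambda=1/(2\Delta^2)$, it follows that
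$$
\sum_{S\in\mathcal S_k}\lambda^{|S|-1}\le1,\qquad \sum_{S\in\mathcal S_k}|S|\lambda^{|S|-1}\le3 .
\tag{2}
$$

### B. The Single Link

Let $\mathsf C(a)$ be the capacity of $Y=X+Z$ with $|X|\le a$. By Smith's theorem [5], the optimal input is unique and symmetric. It has finitely many mass points $-a=\xi_1<\dots<\xi_N=a$, with masses $p^\circ_t>0$. If $q^\circ$ is its output density, then
$$
i(x)\triangleq\mathsf D\bigl(\mathcal N(x,1)\,\|\,q^\circ\bigr)\le \mathsf C(a)\qquad\text{on }[-a,a],
$$
with equality at the mass points. Since $i'(x)=x-\mathbb E\,m(x+Z)$, where $m$ is the posterior mean, we always have $i'(a)=-i'(-a)>0$.

**Definition 2.** The amplitude $a$ is *regular* if $i(x)<\mathsf C(a)$ at all other points of $[-a,a]$, and $i''(\xi_t)<0$ for $1<t<N$.

Every amplitude is regular except the thresholds $a_2<a_3<\cdots\to\infty$ at which $N$ increases [19, Theorem 1.1 and Lemma 2.1]. The first is $a_2\approx1.6659$; see [20].

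## III. Sum Capacity of the Array

Give each user a *label* $U_k\in[N]$. Choose a joint law $P$ for $U=(U_1,\dots,U_K)$ and a precoding map $x:[N]^K\to[-a,a]^K$. The transmitter encodes the users in turn. For user $k$ it applies Gelfand–Pinsker coding with the discrete state $U^{k-1}$, and at the end it sends $x(U)$ symbol by symbol. This achieves the rates
$$
\mathtt R_k=\mathsf I(U_k;Y_k)-\mathsf I(U_k;U^{k-1})
\tag{3}
$$
whenever they are positive [8], [21, Chs. 7–8]. The largest value of their sum is
$$
\mathsf R^\star\triangleq\max_{P,\;x(\cdot)}\Bigl\{\mathsf H(U)-\sum_{k=1}^K\mathsf H(U_k|Y_k)\Bigr\}.
\tag{4}
$$
The maximum exists by compactness.

**Theorem 1.** *For every regular amplitude $a$ and every $\Delta$, there is $\varepsilon_0=\varepsilon_0(a,\Delta)>0$ with the following property. For every $K$, every $(\Delta,\varepsilon_0)$-array has sum capacity $\mathsf R^\star$, and successive DPC achieves it.*

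*Proof:* Achievability follows from (3) and Lemma 1(a) below. The converse is given in Sec. IV. ∎

We use the following conventions in the proof. The letter $c$ denotes positive constants that depend only on $(a,\Delta)$ and may change from line to line. A constant $c'$ may also depend on the parameters $\eta,\theta$ introduced in Sec. IV. The symbols $o(1)$ and $\delta$ denote quantities that vanish as $\varepsilon\to0$ with these parameters fixed. They do so uniformly in $K$, in the array, in the user and in all input laws. "Small $\varepsilon$" has the same uniform meaning.

Fix a maximizer $(P,x(\cdot))$ of (4). Output laws such as $P_{Y_k}$ refer to the input $x(U)$ with $U\sim P$. Define
$$
s_k(u)=h_k^{\mathsf T}x(u),\qquad r_k(t|y)=\mathbb P[U_k=t\mid Y_k=y],
$$
$$
g_{k,t}(s)=\mathbb E\log r_k(t|s+Z),\qquad G_u(x)=\sum_k g_{k,u_k}(h_k^{\mathsf T}x).
$$
For $x\in[-a,a]^K$, let $\hat u_k(x)$ be the index of the mass point nearest to $x_k$, with ties broken in a fixed way. Put
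$$
z_k(x)=h_k^{\mathsf T}x-s_k(\hat u(x)).
$$

**Lemma 1.** *Let $a$ be regular and $\varepsilon$ small. After renaming each user's labels, the following hold.*

*(a) $\mathsf I(U_k;Y_k)-\mathsf I(U_k;U_{-k})\ge\mathsf C(a)-c\varepsilon$, and $P(U_k=t)=p_t^\circ+o(1)$.*

*(b) For every $u$, we have $\log P(u)=G_u(x(u))-\mathsf R^\star$ and $x_k(u)=\xi_{u_k}+o(1)$. If $u_k\in\{1,N\}$, then $x_k(u)=\xi_{u_k}$ exactly.*

*(c) There is $\gamma=\gamma(a)>0$ such that, for every $x\in[-a,a]^K$ and $u=\hat u(x)$,*
$$
G_u(x)+\bigl(\tfrac12+\gamma\bigr)\sum_kz_k(x)^2\le G_u(x(u)).
\tag{5}
$$

*(d) For each $t$, let $F_t$ be holomorphic and bounded by $1$ on the disc $|s-\xi_t|\le1$. Then*
$$
F_{u_k}(s_k(u))=f_0(u_k)+\sum_{S\in\mathcal S_k}f_S(u_S),\qquad \|f_S\|\le(c\varepsilon)^{|S|-1}.
\tag{6}
$$
*In particular, $P$ is a Gibbs law:*
$$
\log P(u)=\sum_k\Phi_k(u_k)+\sum_{S\in\mathcal S}\Phi_S(u_S),\qquad\|\Phi_S\|\le(c\varepsilon)^{|S|-1}.
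\tag{7}
$$

*Proof:* See Appendix A. ∎

**Remark 1.** Under the assumptions of Theorem 1, the optimal precoder has the following features.

1. An extreme label switches its emitter fully on or off, whatever the interference.
2. If $a<a_2$, which covers $\mathsf A\le3.33\sigma$, all labels are extreme. On-off keying is then optimal, and the sum capacity is the maximum of $\mathsf H(X)-\sum_k\mathsf H(X_k|Y_k)$ over laws on $\{-a,a\}^K$.
3. If no label in $u$ is extreme, the precoder is zero forcing. Indeed, Appendix A shows that $\nabla G_u(x(u))=0$. Since $H$ is invertible, $s_k(u)$ is the unique stationary point of $g_{k,u_k}$ near $\xi_{u_k}$, which depends only on $u_k$.

## IV. A Converse by Local Auxiliary Receivers

### A. The Auxiliary Receiver

Fix $0<\eta\le1/2$ and $0<\theta\le\lambda$. Let
$$
\Gamma(j|t)=\frac{1-\eta}{N}+\eta\,\mathbf 1\{j=t\}
$$
be a weak channel on $[N]$, and put $\Gamma_S=\Gamma^{\otimes S}$. The inverse matrix of $\Gamma_S$ has norm at most $(2/\eta)^{|S|}$ on both $\ell^1$ and $\ell^\infty$.

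For an input $x$ with $u=\hat u(x)$, the auxiliary output $J$ has the following conditionally independent components.

1. For each user $k$, an observation $J_k\sim\Gamma(\cdot|u_k)$.
2. For each $S\in\mathcal S$, an observation $J_S\in[N]^S\cup\{*\}$, where $*$ is an erasure, with law
$$
\begin{aligned}
\mathbb P[J_S=*\mid u]&=e^{-\Phi_S(u_S)}\,(1-\theta^{|S|}),\\
\mathbb P[J_S=j\mid u]&=e^{-\Phi_S(u_S)}\,m_S(j)\,\Gamma_S(j|u_S),
\end{aligned}
\tag{8}
$$
where $m_S=\theta^{|S|}+\Gamma_S^{-1}(e^{\Phi_S}-1)$.

The probabilities in (8) sum to one. They are positive for small $\varepsilon$, because (7) gives
$$
\bigl\|m_S/\theta^{|S|}-1\bigr\|\le(c'\varepsilon)^{|S|-1}.
\tag{9}
$$

The *local receiver* of user $k$ is $B_k=\bigl(J_k,(J_S)_{S\in\mathcal S_k}\bigr)$. When $U\sim P$, the factors $e^{-\Phi_S}$ in (8) cancel the interactions in (7). Hence
$$
P(u|J)=\prod_k\rho_k(u_k|B_k),\qquad
\rho_k(t|B_k)\propto e^{\Phi_k(t)}\,\Gamma(J_k|t)\prod_{S\in\mathcal S_k:\,J_S\ne*}\Gamma(J_{S,k}|t),
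\tag{10}
$$
where $J_{S,k}$ is coordinate $k$ of $J_S$. Thus the labels are independent given $J$, and $B_k$ is a sufficient statistic for $U_k$.

### B. Two Single-Letter Inequalities

For a law $\pi$ on $[-a,a]^K$, put
$$
\mathcal D_k(\pi)=\mathsf D(\pi_{Y_k}\|P_{Y_k})-\mathsf D(\pi_{B_k}\|P_{B_k}).
$$
For an input $x$ with $u=\hat u(x)$, put
$$
\ell_k(x)=g_{k,u_k}(h_k^{\mathsf T}x)-\mathbb E\bigl[\log\rho_k(u_k|B_k)\,\big|\,u\bigr]+\bigl(\tfrac12+\gamma\bigr)z_k(x)^2 .
$$

**Lemma 2.** *There is $\eta=\eta(a,\Delta)$ with the following property. Let $\theta\in(0,\lambda]$ and $\tau\in(0,1)$, and let $\varepsilon$ be small enough in terms of $a,\Delta,\theta,\tau$. Then every random input law $\pi$ with mean $p$ satisfies*
$$
\mathbb E\,\mathcal D_k(\pi)-(1-\tau)\,\mathcal D_k(p)\le\mathbb E_p\,\ell_k(X).
$$

*Proof:* See Appendix B. ∎

**Lemma 3.** *For this $\eta$ there are $\theta\in(0,\lambda]$ and $\tau\in(0,1)$, depending only on $(a,\Delta)$, such that for small $\varepsilon$ every input law $p$ satisfies*
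$$
\tau\sum_{k=1}^K\mathsf D(p_{B_k}\|P_{B_k})\le\mathsf D(p_J\|P_J).
$$

*Proof:* See Appendix C. ∎

We choose $\eta$, $\theta$, $\tau$ and $\varepsilon_0$ in this order. None of them depends on $K$.

### C. Proof of the Converse

Consider a code of length $n$, and generate $J^n$ from $X^n$ memorylessly. For $O\in\{Y_k,B_k,J\}$, let $\mathsf D[O^n]$ be the relative entropy of the law of $O^n$ under the code with respect to $P_O^{\otimes n}$.

*Step 1: independence of the messages.* We have
$$
\sum_k\mathsf I(M_k;B_k^n)\le\sum_k\mathsf I(M_k;J^n)\le\mathsf I(X^n;J^n)=\sum_{i=1}^n\mathbb E\,d(X_i)-\mathsf D[J^n].
\tag{11}
$$
Here $d(x)$ is the relative entropy of the law of $J$ given $x$ with respect to $P_J$. By (10), with $u=\hat u(x)$,
$$
d(x)=\sum_k\mathbb E\bigl[\log\rho_k(u_k|B_k)\,\big|\,u\bigr]-\log P(u).
$$
Lemma 1(b) and (c) therefore give
$$
d(x)+\sum_k\ell_k(x)\le G_u(x(u))-\log P(u)=\mathsf R^\star .
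\tag{12}
$$

*Step 2: sharing the divergence among the users.* Apply Lemma 3 to the law of $X_i$ given $J^{i-1}$, average, and sum over $i$. Since $B_k^{i-1}$ is a function of $J^{i-1}$, convexity and the chain rule give
$$
\tau\sum_k\mathsf D[B_k^n]\le\mathsf D[J^n].
\tag{13}
$$

*Step 3: one user.* Let $W_i=(Y_k^{i-1},B_{k,i+1}^n)$. Let $p_i$ be the law of $X_i$ given $W_i$, and $\pi_i$ its law given $(M_k,W_i)$. Replace $B_k$ by $Y_k$ one time index at a time. The chain rule gives the following form of the Csiszár sum identity:
$$
\mathsf D[Y_k^n]-\mathsf D[B_k^n]=\sum_i\mathbb E\,\mathcal D_k(p_i).
$$
The same identity holds conditionally on $M_k$, with $\pi_i$ in place of $p_i$. Subtracting the two yields
$$
\mathsf I(M_k;Y_k^n)-\mathsf I(M_k;B_k^n)=\sum_i\mathbb E\bigl[\mathcal D_k(\pi_i)-\mathcal D_k(p_i)\bigr].
$$
Now use $\mathsf D[Y_k^n]\ge0$, and apply Lemma 2 conditionally on $W_i$:
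$$
\begin{aligned}
\mathsf I(M_k;Y_k^n)-\mathsf I(M_k;B_k^n)-\tau\mathsf D[B_k^n]
&\le\sum_i\mathbb E\bigl[\mathcal D_k(\pi_i)-(1-\tau)\mathcal D_k(p_i)\bigr]\\
&\le\sum_i\mathbb E\,\ell_k(X_i).
\end{aligned}
\tag{14}
$$

Sum (14) over $k$, and use (11), (13) and (12). The result is $\sum_k\mathsf I(M_k;Y_k^n)\le n\mathsf R^\star$. Fano's inequality completes the proof of Theorem 1. ∎

## V. The Single-Emitter Broadcast Channel

We now turn to the channel of [1]:
$$
Y_j=X+Z_j,\qquad |X|\le a,\quad Z_j\sim\mathcal N(0,\sigma_j^2),\quad 0<\sigma_1<\sigma_2 .
\tag{15}
$$
Let $\mathsf C_2$ be the capacity of the weaker link. The *DPC region* is the closed convex hull of the nonnegative rate pairs satisfying
$$
\mathtt R_1\le\mathsf I(U;Y_1),\qquad \mathtt R_2\le\mathsf I(V;Y_2),\qquad
\mathtt R_1+\mathtt R_2\le\mathsf I(U;Y_1)+\mathsf I(V;Y_2)-\mathsf I(U;V)
$$
for some $(U,V)-X-(Y_1,Y_2)$ on arbitrary alphabets. It contains both encoding orders, and in particular the inner bound of [1].

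**Theorem 2.** *For every $a>0$ and all $0<\sigma_1<\sigma_2$, the following hold.*

1. *For every $\mu\in(1,\sigma_2^2/\sigma_1^2)$, some achievable pair satisfies $\mathtt R_1+\mu\mathtt R_2>\mu\mathsf C_2$.*
2. *For some $\mu\in(1,\sigma_2^2/\sigma_1^2)$, every pair in the DPC region satisfies $\mathtt R_1+\mu\mathtt R_2\le\mu\mathsf C_2$.*

*Hence the DPC region is strictly smaller than the capacity region.*

*Proof:* See Appendix D. ∎

**Remark 2.** The two regions leave the point $(0,\mathsf C_2)$ with different slopes. To be lossless at a small rate, DPC would have to shift all values of the state by the same amount. The weaker user's signal has mass at both $a$ and $-a$, so no such shift is available.

## VI. Conclusions

Under a peak constraint, the optimality of DPC depends on the channel. For one emitter and two unequal receivers, DPC never achieves the whole capacity region. For weakly coupled arrays with identical direct links, bounded degree and a regular amplitude, discrete-state DPC achieves the exact sum capacity, however many users there are.

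We have not evaluated the threshold $\varepsilon_0$, and the proof does not bound it below as $a$ grows or approaches a transition amplitude. The transition amplitudes themselves and unequal rate weights are not covered by Theorem 1.

## Appendix A: Proof of Lemma 1

Assume $\Delta\varepsilon\le1/2$, so that $|h_k^{\mathsf T}x|\le2a$ and $H$ is invertible.

**Part (a).** Consider a label observed through a signal of magnitude at most $2a$ in unit Gaussian noise. The derivative of its log-posterior is a difference of two posterior means, so it is bounded by $4a$. Using one posterior as a test law for the other, we see that changing the signal by at most $b$, within $[-2a,2a]$, changes the conditional entropy of the label by at most $4ab$.

Replace $U_k$ by an independent label $\tilde U_k\sim p^\circ$. Send $\xi_{\tilde U_k}$ from emitter $k$, and keep $x_l(U)$ for $l\ne k$. Only receiver $k$ and its neighbors are affected, so the objective in (4) becomes at least
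$$
\mathsf R^\star-\bigl[\mathsf I(U_k;Y_k)-\mathsf I(U_k;U_{-k})\bigr]+\mathsf C(a)-c\varepsilon .
$$
The new input is a random function of the new labels. Mutual information is convex in the channel, so some deterministic map does at least as well. The displayed quantity is therefore at most $\mathsf R^\star$, which proves the first claim.

It follows that $\mathsf I(U_k;X_k+Z)\ge\mathsf C(a)-c\varepsilon$. The functional $\mathsf I(T;X+Z)$ is continuous on the weakly compact set of laws on $[N]\times[-a,a]$. It equals $\mathsf C(a)$ only if $X$ has Smith's law and is a function of $T$, and this function must then be a bijection. After relabeling, the law of $(U_k,s_k(U))$ thus converges weakly to that of $(T,\xi_T)$ with $T\sim p^\circ$, uniformly in the array and in $k$. This proves (a).

**Part (b).** The posteriors $r_k$ converge pointwise, and $|\log r_k(t|y)|\le c(1+|y|)$. By dominated convergence, the entire functions $g_{k,t}$ converge, uniformly on compact subsets of $\mathbb C$, to
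$$
g_t^\circ(s)=\log p_t^\circ+i(s)-\tfrac12(s-\xi_t)^2 .
\tag{16}
$$
Their derivatives converge as well.

For any other pair $(P',x'(\cdot))$, using the $r_k$ as test posteriors gives
$$
\mathsf R^\star\ge\sum_uP'(u)\bigl[G_u(x'(u))-\log P'(u)\bigr],
$$
with equality at $(P,x(\cdot))$. By the Gibbs variational principle, $P(u)=\exp\{G_u(x(u))-\mathsf R^\star\}$ for every $u$, and $x(u)$ maximizes $G_u$ on the box.

As a function of $x_k$ alone, $G_u$ equals $g^\circ_{u_k}$ up to a constant and an error that is $o(1)$ in $C^1$. By (16), $\xi_t$ is the unique maximizer of $g_t^\circ$ on $[-a,a]$. For $t\in\{1,N\}$, the derivative there is nonzero and points outward. This proves (b).

**Part (c).** Let $y=x-x(u)$, so that $z=Hy$. We have $\partial_kG_u(x(u))=0$ when $u_k$ is interior, and $\partial_kG_u(x(u))=i'(\xi_{u_k})+o(1)$ when $u_k$ is extreme.

Expand each $g_{k,u_k}(s_k(u)+z_k)$ to first order with an integral remainder. In the remainder, replacing $g_{k,u_k}$ by $g^\circ_{u_k}$ and $s_k(u)$ by $\xi_{u_k}$ costs $o(1)z_k^2$. Replacing $z_k$ by $y_k$ then costs at most $c|z_k-y_k|(|z_k|+|y_k|)$. These errors sum to $o(1)|y|^2$, because $|z-y|\le\Delta\varepsilon|y|$. Hence
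$$
G_u(x(u))-G_u(x)\ge\sum_k\Bigl[\tfrac12y_k^2+\mathsf C(a)-i(\xi_{u_k}+y_k)\Bigr]-o(1)\Bigl(|y|^2+\sum_{k:\,u_k\in\{1,N\}}|y_k|\Bigr).
$$
The point $\xi_{u_k}+y_k$ lies in $[-a,a]$ and is bounded away from the other mass points. By regularity, there is $c_0(a)>0$ such that $\mathsf C(a)-i(\xi_{u_k}+y_k)$ is at least $c_0y_k^2$ for interior labels and at least $c_0|y_k|$ for extreme ones. This absorbs the errors and gives (5).

**Part (d).** Hold the functions $g_{k,t}$ fixed. Let $\tilde E$ be a complex matrix supported on the edges of the graph, with entries bounded by $\varepsilon_1$. With $s=(I+\tilde E)x$, consider the system
$$
x_k=\xi_{u_k}\quad(u_k\text{ extreme}),\qquad
g'_{k,u_k}(s_k)+\sum_l\tilde E_{lk}\,g'_{l,u_l}(s_l)=0\quad(u_k\text{ interior}).
$$
For interior $t$, we have $(g_t^\circ)'(\xi_t)=0$ and $(g_t^\circ)''(\xi_t)\le-1$. Consider the map that subtracts from each interior $x_k$ the left side of its equation, divided by $(g^\circ_{u_k})''(\xi_{u_k})$.

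Choose a small radius $r_0$, then a small $\varepsilon_1$, both depending only on $(a,\Delta)$. For small $\varepsilon$, this map is a sup-norm contraction of the polydisc $|x_k-\xi_{u_k}|\le r_0$. Its fixed point is holomorphic in $\tilde E$ and equals $x(u)$ at $\tilde E=E$. The corresponding signal satisfies $|s_k(u;\tilde E)-\xi_{u_k}|<1$.

By uniqueness, $s_k(u;\tilde E)$ depends only on the entries and labels in the component of $k$ in the graph of nonzero entries of $\tilde E$. Expand $F_{u_k}(s_k(u;\tilde E))$ in a Taylor series in $\tilde E$. The constant term depends only on $u_k$. Any other monomial occurs only if its edges form a connected graph on a set $S\in\mathcal S_k$. Its coefficient then depends only on $u_S$, and is at most $\varepsilon_1^{-\deg}$ by Cauchy's estimate.

Such monomials have degree at least $|S|-1$ and involve at most $\Delta|S|$ variables. At $\tilde E=E$, their sum for a given $S$ is therefore at most $(2\varepsilon/\varepsilon_1)^{|S|-1}2^{\Delta|S|}$. This proves (6). Applying (6) to a constant multiple of each $g_{k,t}$, and using (b), gives (7). ∎

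## Appendix B: Proof of Lemma 2

Fix $k$, and drop it from $Y_k,B_k,z_k,s_k,\rho_k,\ell_k$ and $\mathcal D_k$. For an input law $\pi$, let $\hat U=\hat u(X)$, $T=\hat U_k$ and $w_t=\pi(T=t)$. Let $\pi^t$ be $\pi$ conditioned on $T=t$, and let $P^t$ be $P$ conditioned on $U_k=t$. Put
$$
D_t=\mathsf D(\pi^t_B\|P^t_B),\qquad \beta=\sum_tw_tD_t,\qquad v=\mathbb E_\pi z^2 .
$$
The function $\beta$ is convex in $\pi$, being a conditional relative entropy, and $v$ is linear. Splitting both divergences in $\mathcal D$ according to $T$ gives the identity
$$
\mathbb E_\pi\ell-\mathcal D(\pi)=\bigl(\tfrac12+\gamma\bigr)v+\mathsf I_\pi(T;Y)-\mathsf I_\pi(T;B)+\beta-\sum_tw_t\mathsf D(\pi^t_Y\|P^t_Y).
\tag{17}
$$
We will show that, for a suitable $\eta$ and every $\pi$,
$$
\mathsf I_\pi(T;B)\le\mathsf I_\pi(T;Y)+\gamma v/3,
\tag{18}
$$
$$
\sum_tw_t\mathsf D(\pi^t_Y\|P^t_Y)\le\bigl(\tfrac12+\gamma/3\bigr)v+\delta\beta,
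\tag{19}
$$
$$
-\mathcal D(\pi)\le(1+\delta)\beta+\gamma v/3 .
\tag{20}
$$

These imply the lemma. By (17)–(19) and convexity,
$$
\mathbb E_p\ell-\mathbb E\,\mathcal D(\pi)\ge(1-\delta)\beta(p)+\gamma v(p)/3 .
$$
By (20), the right side is at least $-(1-\tau)\mathcal D(p)$ once $(1-\tau)(1+\delta)\le1-\delta$.

**Preliminaries.** For a family $\mathcal F\subseteq\mathcal S_k$, let $A(\mathcal F)$ be the union of $\{k\}$ and its members. Then $\sum_{S\in\mathcal F}(|S|-1)\ge|A(\mathcal F)|-1$. By (2), for $0<b\le\lambda$,
$$
\sum_{\mathcal F:\,A(\mathcal F)=A}\ \prod_{S\in\mathcal F}b^{|S|-1}\le (b/\lambda)^{|A|-1}\prod_{S\in\mathcal S_k}\bigl(1+\lambda^{|S|-1}\bigr)\le e\,(b/\lambda)^{|A|-1}.
\tag{21}
$$

Call $f(u)$ *local* if it has an expansion (6) with $c'$ in place of $c$. For such $f$,
$$
\bigl|\mathbb E_{\pi^t}f(\hat U)-\mathbb E_{P^t}f(U)\bigr|\le\delta\sqrt{D_t}.
\tag{22}
$$
Indeed, by (8), (9) and the bound on $\Gamma_S^{-1}$, the channel to $J_S$ retains at least a fraction $\frac14(\theta\eta/2)^{|S|}$ of the $\ell^1$ distance between two laws of $u_S$. Since $J_S$ is part of $B$, Pinsker's inequality bounds the $\ell^1$ distance between the $S$-marginals in (22) by $(c')^{|S|}\sqrt{D_t}$. Multiply by $\|f_S\|$ and sum using (2).

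**Proof of (18).** Likelihood ratios of $\Gamma$ are at most $1+2N\eta$. By (8), (9) and (2), the relative entropy between the laws of $B$ under any two inputs is at most
$$
2N\eta+\sum_{S\in\mathcal S_k}\Bigl(2\|\Phi_S\|+4N\eta\,|S|\,\theta^{|S|}\Bigr)\le c\eta+\delta .
$$
With $\omega=\sum_{t\ne t'}w_tw_{t'}$, convexity gives
$$
\mathsf I_\pi(T;B)\le(c\eta+\delta)\,\omega .
\tag{23}
$$

The law $\pi_Y$ is sub-Gaussian with variance proxy $1+4a^2$. The Donsker–Varadhan inequality with linear test functions thus gives
$$
\operatorname{Var}\mathbb E[Y|T]\le2(1+4a^2)\,\mathsf I_\pi(T;Y).
$$
Now $\mathbb E[Y|T]=\mathbb E[s(\hat U)|T]+\mathbb E[z|T]$. The first term is $\xi_T+o(1)$, so its values are separated and its variance is at least $\omega/c$. The second has variance at most $v$. Hence $\omega\le c\,(\mathsf I_\pi(T;Y)+v)$. With (23), this proves (18) for small $\eta$.

**Proof of (19).** Fix $t$. Let $q$ be the density of $P^t_Y$, and let $\hat q$ be the density of $s(\hat U)+Z$ under $\pi^t$.

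On the disc $|s-\xi_t|\le1$, we have $|\phi(y-s)|\le c\,e^{|y|}\phi(y-\xi_t)$. Both $q(y)$ and $\hat q(y)$ are at least $c^{-1}e^{-|y|}\phi(y-\xi_t)$. Apply (6) and (22) to $s\mapsto\phi(y-s)$. With $f=\log(\hat q/q)$, we get
$$
|f(y)|+|\hat q(y)/q(y)-1|\le\delta\sqrt{D_t}\;e^{2|y|}.
$$
Consequently $\mathsf D(\hat q\|q)\le\chi^2(\hat q\|q)\le\delta D_t$. Also, the derivative $\mathbb E[Zf(s+Z)]$ of $\mathbb Ef(s+Z)$ has magnitude at most $\delta\sqrt{D_t}$ for $|s|\le2a$.

Write $v_t=\mathbb E_{\pi^t}z^2$. Joint convexity gives $\mathsf D(\pi_Y^t\|\hat q)\le v_t/2$. Therefore
$$
\mathsf D(\pi^t_Y\|q)=\mathsf D(\pi^t_Y\|\hat q)+\mathbb E_{\pi^t}f\bigl(s(\hat U)+z+Z\bigr)\le\frac{v_t}2+\delta D_t+\delta\sqrt{D_tv_t}.
$$
Use $2\sqrt{D_tv_t}\le D_t+v_t$ and average over $t$ to obtain (19).

**Proof of (20).** Let $\alpha_t=w_t/P(U_k=t)-1$ and $\tilde P=\sum_tw_tP^t$. Then
$$
\tilde P_B/P_B=1+\sum_t\alpha_t\rho(t|B),\qquad \mathsf D(\pi_B\|\tilde P_B)\le\beta .
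$$
Put $\Psi_t(u)=\mathbb E[\rho(t|B)\mid u]$. Using $\log(1+x)\le x$, we obtain
$$
\mathsf D(\pi_B\|P_B)\le\beta+\mathbb E_P\Bigl(\sum_t\alpha_t\rho(t|B)\Bigr)^2+\sum_t\alpha_t\bigl(\mathbb E_\pi\Psi_t-\mathbb E_{\tilde P}\Psi_t\bigr).
\tag{24}
$$
Since $\sum_t\alpha_tP(U_k=t)=0$, Pinsker's inequality and (23) bound the middle term by
$$
2|\alpha|^2\,\mathsf I_P(U_k;B)\le(c\eta+\delta)|\alpha|^2 .
$$

We claim that $\Psi_t$ is local. Consider the uncoupled channel that erases with probability $1-\theta^{|S|}$ and otherwise applies $\Gamma_S$. By (9), the law (8) is this channel multiplied by $1+e_S(J_S,u_S)$, where $\|e_S\|\le(c'\varepsilon)^{|S|-1}$. Expand the product of these factors over $S\in\mathcal S_k$.

By (10), $\rho(t|B)$ involves only the erasure pattern and the observations of coordinate $k$. Under the uncoupled channels, their joint law depends only on $u_k$. The term indexed by a family $\mathcal F$ therefore depends only on $u_{A(\mathcal F)}$, and it is bounded by $\prod_{S\in\mathcal F}\|e_S\|$. Now (21) proves the claim.

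By (22), the last term of (24) is at most $\delta|\alpha|\sqrt\beta$. Hence
$$
\mathsf D(\pi_B\|P_B)\le(1+\delta)\beta+(c\eta+\delta)|\alpha|^2 .
\tag{25}
$$

It remains to bound $\alpha$. The densities $\phi(\cdot-\xi_t)$ are linearly independent. So there are bounded functions $b_t$ such that $F_t(s)=\mathbb E\,b_t(s+Z)$ satisfies $F_t(\xi_{t'})=\mathbf 1\{t=t'\}$. Each $F_t$ is entire, and is Lipschitz on $\mathbb R$. By (6) and (22),
$$
\bigl|\mathbb E_\pi b_t(Y)-\mathbb E_{\tilde P}F_t(s(U))\bigr|\le c\sqrt v+\delta\sqrt\beta .
$$
By Lemma 1(b),
$$
\mathbb E_{\tilde P}F_t(s(U))-\mathbb E_Pb_t(Y)=\alpha_tP(U_k=t)+o(1)|\alpha| .
$$
Pinsker's inequality and Lemma 1(a) now give
$$
|\alpha|^2\le c\,\bigl(\mathsf D(\pi_Y\|P_Y)+v+\delta\beta\bigr).
$$
Substituting into (25) proves (20) for small $\eta$. The restrictions on $\eta$ involved only constants of type $c$, so $\eta$ does not depend on $\theta$ or $\tau$. ∎

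## Appendix C: Proof of Lemma 3

We use the following concentration result. It is Külske's inequality [17, Theorem 1], combined with Dobrushin's criterion and written for moment generating functions. If a law of the form (7) satisfies
$$
\max_k\sum_{S\ni k}(|S|-1)\|\Phi_S\|\le\tfrac12,
$$
then, for an absolute constant $c_*$ and every function $F$,
$$
\log\mathbb E\,e^{F(U)-\mathbb EF(U)}\le c_*\sum_l(\operatorname{osc}_lF)^2 .
\tag{26}
$$
By (2) and (7), the hypothesis holds for small $\varepsilon$.

Let $\nu$ be the law of $\hat U$ under $p$ minus $P$, and let $\nu_A$ be its marginal on $A$. Below, $A$ ranges over connected sets, including singletons.

**Step 1: one local receiver.** Let $R$ be the reference law under which the components of $B_k$ are independent, $J_k$ is uniform, and each $J_S$ is erased with probability $1-\theta^{|S|}$ and is otherwise uniform.

For an output $b$, let $\mathcal F$ be the family of unerased sets, and let $m=\sum_{S\in\mathcal F}|S|$. The likelihood of $b$ given $u$, relative to $R$, is
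$$
L(b,u)=L_0(b,u)\prod_{S\in\mathcal S_k\setminus\mathcal F}e^{-\Phi_S(u_S)} .
$$
Here $L_0$ depends only on $u_{A(\mathcal F)}$. For small $\varepsilon$ it lies between $c^{-1-m}$ and $c^{1+m}$, and the product is at least $1/2$. The constant $c$ does not depend on $\eta$ or $\theta$, because $1/2\le N\Gamma\le N$.

Write each factor of the product as $1+(e^{-\Phi_S}-1)$, and expand over families $\mathcal G\subseteq\mathcal S_k\setminus\mathcal F$. Put $\kappa_{\mathcal G}=\prod_{S\in\mathcal G}2\|\Phi_S\|$, so that $\sum_{\mathcal G}\kappa_{\mathcal G}\le e$. By Cauchy–Schwarz,
$$
\Bigl(\sum_u\nu(u)L(b,u)\Bigr)^2\le c^{1+m}\sum_{\mathcal G}\kappa_{\mathcal G}\,\|\nu_{A(\mathcal F\cup\mathcal G)}\|_1^2 .
$$
The pattern $\mathcal F$ has $R$-probability at most $\theta^m$. Bound the relative entropy by $\chi^2$, and take $\varepsilon\le\theta$ with $\theta$ small. Each member $S$ of $\mathcal F\cup\mathcal G$ then carries a total weight of at most $(c\theta)^{|S|-1}$. By (21),
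$$
\mathsf D(p_{B_k}\|P_{B_k})\le c\sum_{A\ni k}(c\theta)^{|A|-1}\|\nu_A\|_1^2 .
$$

Let $y_A$ be the $\ell^1$ distance between the laws of $(J_l)_{l\in A}$ under $p$ and under $P$. Then $\|\nu_A\|_1\le(2/\eta)^{|A|}y_A$. Summing over $k$ counts $A$ exactly $|A|\le2^{|A|-1}$ times. If $\theta/\eta^2$ is small enough in terms of $(a,\Delta)$, we obtain
$$
\sum_k\mathsf D(p_{B_k}\|P_{B_k})\le c\,\eta^{-2}\,\Sigma,\qquad \Sigma\triangleq\sum_A\lambda^{|A|-1}y_A^2 .
\tag{27}
$$

**Step 2: concentration.** Choose $\pm1$-valued functions $f_A$ of $(J_l)_{l\in A}$ with $\mathbb E_pf_A-\mathbb E_Pf_A=y_A$. Let
$$
F=\sum_A\lambda^{|A|-1}y_Af_A .
$$
Then $\mathbb E_pF-\mathbb E_PF=\Sigma$. By Cauchy–Schwarz and (2),
$$
\sum_l(\operatorname{osc}_lF)^2\le4\sum_l\Bigl(\sum_{A\ni l}|A|\lambda^{|A|-1}\Bigr)\Bigl(\sum_{A\ni l}\frac{\lambda^{|A|-1}y_A^2}{|A|}\Bigr)\le16\,\Sigma .
$$

Given $U$, the variables $J_1,\dots,J_K$ are independent, and $\mathbb E[F|U]$ has oscillations no larger than those of $F$. Apply the bounded differences inequality conditionally on $U$, and then (26). This gives
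$$
\log\mathbb E_P\,e^{t(F-\mathbb E_PF)}\le c\,t^2\Sigma .
$$
The Donsker–Varadhan inequality now gives $t\Sigma\le\mathsf D(p_J\|P_J)+ct^2\Sigma$. Taking $t=1/(2c)$ yields $\Sigma\le4c\,\mathsf D(p_J\|P_J)$. With (27), this proves the lemma. ∎

## Appendix D: Proof of Theorem 2

Scale so that $\sigma_1=1$, and put $s=\sigma_2^{-2}<1$. Constants in this appendix depend only on $(a,s)$. Let $P^\circ$ be the optimal input of the weaker link, and let $p_*>0$ be its mass at each endpoint.

**Part 1.** Take $V\sim P^\circ$. Let $X=V$, except that an endpoint is replaced by its negative with probability $\epsilon$. Then $X\sim P^\circ$, and
$$
\mathsf I(X;Y_j|V)=4p_*a^2\epsilon/\sigma_j^2+o(\epsilon).
$$
Superposition coding achieves $\mathtt R_1=\mathsf I(X;Y_1|V)$ and $\mathtt R_2=\mathsf C_2-\mathsf I(X;Y_2|V)$. Hence
$$
\mathtt R_1+\mu\mathtt R_2-\mu\mathsf C_2=4p_*a^2(1-\mu s)\epsilon+o(\epsilon),
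$$
which is positive for small $\epsilon$.

**Part 2.** For a triple $(U,V,X)$, write
$$
\mathsf G=\mathsf I(U;Y_1)-\mathsf I(U;V),\qquad I_j=\mathsf I(X;Y_j|V),\qquad \Sigma=\mathsf C_2-\mathsf I(X;Y_2).
$$
For $\mu\ge1$, its rate pairs satisfy $\mathtt R_1+\mu\mathtt R_2\le\mu\mathsf C_2+\mathsf G-\mu(\Sigma+I_2)$. If the claim fails, there is a sequence of triples with $\mu\uparrow1/s$ and
$$
\mathsf G>\mu(\Sigma+I_2).
\tag{28}
$$
Below, $o(\cdot)$ refers to this sequence.

*Step 1: the rate is small.* Let $m(r)$ be the minimum mean square error of $X$ given $(V,\sqrt rX+Z)$. By [22],
$$
I_1=\tfrac12\int_0^1m,\qquad I_2=\tfrac12\int_0^sm,
$$
and $-m'$ is the mean of the squared posterior variance. Thus $m^2\le-m'\le a^2m$. In particular, $\mathsf G\le I_1\le I_2/s$. With (28), this gives $I_1>0$ and
$$
\mathsf G=(1-o(1))I_1,\qquad \Sigma=o(I_1),\qquad I_2/s=(1+o(1))I_1 .
\tag{29}
$$

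The nonincreasing function $m/(2I_1)$ has averages tending to $1$ on both $[0,s]$ and $[s,1]$, so it tends to $1$ pointwise on $(0,1)$. The bound $-m'\le a^2m$ extends this to $r=0$. The bound $-m'\ge m^2$ then forces $I_1\to0$. With $X_0=\mathbb E[X|V]$, we conclude that
$$
\tfrac12\mathbb E(X-X_0)^2=(1+o(1))I_1\to0 .
\tag{30}
$$
Since $\Sigma\to0$ and $P^\circ$ is the unique optimal input, the law $Q$ of $X_0$ converges weakly to $P^\circ$.

Let $\kappa(x)=\mathsf C_2-\mathsf D(\mathcal N(x,\sigma_2^2)\|P^\circ_{Y_2})$. Then $\kappa\ge0$ on $[-a,a]$, and $\mathbb E\kappa(X)\le\Sigma$. By Sec. II-B, there are $d\in(0,a]$ and $c_0>0$ such that
$$
\kappa(x)\ge c_0(a-|x|)\qquad\text{when }0\le a-|x|\le d .
$$
Eventually $Q$ gives mass at least $p_*/2$ to each of the two end intervals of length $d/8$.

*Step 2: a strict loss in Costa's rate.* We show that, for some fixed $b>0$,
$$
\mathsf G\le\tfrac{1-b}2\,\mathbb E(X-X_0)^2+\mathbb E\kappa(X).
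\tag{31}
$$
By (30), this gives $\mathsf G\le(1-b+o(1))I_1$, which contradicts (29).

Let $q$ be the density of $X_0+Z$. Since $X_0$ is a function of $V$,
$$
\mathsf G\le\mathbb E\bigl[\mathsf D(P_{Y_1|U}\|q)-\mathsf D(P_{X_0|U}\|Q)\bigr].
\tag{32}
$$
Fix $U=u$, and let $f$ be the log-likelihood ratio of $P_{Y_1|U=u}$ to $q$. Then $|f'|\le2a$. Put
$$
\Lambda(x_0)=\log\mathbb E\,e^{f(x_0+Z)},\qquad \zeta=\mathbb Ef'(Z).
$$
We have $\mathbb E_Qe^{\Lambda}=1$. As $\Lambda$ is $2a$-Lipschitz, $e^\Lambda\ge e^{-4a^2}$ on $[-a,a]$.

For $x_0,x\in[-a,a]$ and $t=x-x_0$, define
$$
\mathcal E(x_0,x)=\Lambda(x_0)-\mathbb Ef(x+Z)+t^2/2 .
$$
We claim that
$$
\mathcal E(x_0,x)\ge c_1(\zeta-t)^2 .
\tag{33}
$$

To see this, let $g(y)=f(y)-t(y-x)-\mathbb Ef(x+Z)$ and $Y=x+Z$. A Gaussian change of measure gives $\mathcal E=\log\mathbb Ee^{g(Y)}$. The function $g$ is $4a$-Lipschitz and $\mathbb Eg(Y)=0$, so $|g(y)|\le c(1+|y|)$. Since $e^g-1-g\ge\frac12g^2e^{-|g|}$, and $g^2e^{-|g|}$ is bounded,
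$$
\mathcal E\ge c^{-1}\,\mathbb E\bigl[g(Y)^2e^{-|g(Y)|}\bigr].
$$
On the other hand,
$$
\zeta-t=\mathbb E[Zg(Z)]=\mathbb E\bigl[g(Y)\,Y\phi(Y)/\phi(Y-x)\bigr].
$$
Cauchy–Schwarz with the weight $e^{-|g|}$ proves (33).

Let $0<b\le c_1/2$, and put
$$
\psi(x_0)=\inf_{|x|\le a}\bigl\{\mathcal E(x_0,x)+\kappa(x)-bt^2/2\bigr\}.
$$
By (33), the expression in braces is at least $\frac{c_1}2(\zeta-t)^2+\kappa(x)-b\zeta^2$. Assume $\zeta\ge0$; the other case is symmetric.

- If $\zeta\ge d/4$, take $x_0$ in the upper end interval. Then $t\le d/8\le\zeta/2$.
- If $\zeta<d/4$, take $x_0$ in the lower end interval. Either $|\zeta-t|\ge\zeta/2$, or $\zeta/2\le a+x\le d/2$. In the latter case $\kappa(x)\ge c_0\zeta/2$.

Recall that $|\zeta|\le2a$. It follows that $\psi\ge-b\zeta^2$ everywhere, and that $\psi\ge(c_2-b)\zeta^2$ on one end interval, where $c_2>0$ does not depend on $b$. Under the probability law $e^\Lambda Q$, that interval has mass at least $c_3=e^{-4a^2}p_*/2$. Therefore
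$$
\mathbb E_Q\,e^{\Lambda-\psi}\le e^{b\zeta^2}\bigl[1-c_3(1-e^{-c_2\zeta^2})\bigr]\le1
$$
for a sufficiently small $b$ that depends only on $(a,s)$.

Finally, by the definition of $\psi$ and the Donsker–Varadhan inequality,
$$
\begin{aligned}
\mathsf D(P_{Y_1|U=u}\|q)&=\mathbb E[f(X+Z)\mid u]\\
&\le\mathbb E\Bigl[\Lambda(X_0)-\psi(X_0)+\tfrac{1-b}2(X-X_0)^2+\kappa(X)\,\Big|\,u\Bigr]\\
&\le\mathsf D(P_{X_0|U=u}\|Q)+\mathbb E\Bigl[\tfrac{1-b}2(X-X_0)^2+\kappa(X)\,\Big|\,u\Bigr].
\end{aligned}
$$
Substituting into (32) proves (31), and with it the theorem. ∎
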